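\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{A Coordination Mechanism with Price of Anarchy at Most $7/4$\\
for Delay-Averse Shrinking Jobs with a Common Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study scheduling games on $m\ge2$ identical machines in which job $i$, if started at time $t$, has length $\max\{\tau,b_i-a_it\}$. The rates satisfy $0\le a_i\le1$, and the threshold $\tau$ is common to all jobs. Borenstein and Tamir proposed two coordination mechanisms for this setting, SDR and LBDR. The better of their bounds on the price of anarchy (PoA) for the makespan is $\max\{\frac e{e-1},2-\frac1m\}$, and it assumes that the last job to complete has not reached the threshold.

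We present a local, non-preemptive mechanism whose PoA is at most $7/4$ for every $m$, whether or not jobs reach the threshold. It always has a pure Nash equilibrium, and best-response dynamics converge. Its priorities depend on the current time, and we show that fixed priorities cannot achieve such a bound: every policy that ranks jobs once and for all by their own parameters has PoA at least $2-\frac2{m+1}$, and at least $2-\frac1m$ if all machines use the same ranking. We also prove that the PoA of LBDR is exactly $2-\frac1m$, which confirms a conjecture of Borenstein and Tamir, and that the PoA of SDR is $3-\frac2m$, which corrects their bound of $2$.
\end{abstract}

\section{Introduction}
When every job chooses its own machine, the designer of a system controls only the order in which each machine serves the jobs that chose it. A local rule for this order is called a coordination mechanism~\cite{CKN}. For jobs of fixed length on identical machines, any order keeps the equilibrium makespan within a factor $2-\frac1m$ of the optimum. Serving long jobs first improves the factor to less than $4/3$.

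Borenstein and Tamir~\cite{BT} studied the same design problem for jobs that shrink while they wait. Here two considerations conflict. A long job should start early, so that it does not end far behind the others. A shrinking job should start late, so that it takes less machine time. The guarantees in~\cite{BT} tend to $2$ as the number of machines grows.

We show that no fixed ranking of the jobs resolves this conflict, and that a ranking which changes with time does. In our mechanism each machine favors long jobs exactly once, at time $0$. From then on it serves the job that is currently shrinking most slowly relative to its length, except that it postpones jobs with a high rate.

\subsection{Notations and Problem Statement}
We use the setting of~\cite[Section 5.1]{BT}. There are $m\ge2$ machines of speed $1$ and a finite set of jobs. The processing-time function of job $i$ is
\[
p_i(t)=\max\{\tau,\,b_i-a_it\},\qquad b_i\ge\tau>0,\quad 0\le a_i\le1 .
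\]
We call $(b_i,a_i)$ the \emph{type} of job $i$ and $R_i=b_i/a_i$ its \emph{ratio}, with $R_i=\infty$ if $a_i=0$. Job $i$ is \emph{settled} at time $t$ if $p_i(t)=\tau$. Since $a_i\le1$, the function $c_i(t)=t+p_i(t)$ is non-decreasing, that is, the jobs are \emph{delay-averse}.

\begin{definition}
A \emph{priority policy} specifies, for every machine $j$ and time $t$, a linear order $\pi_j^t$ on the types. The orders may depend on $m$ and $\tau$, but not on the set of jobs. Jobs of equal type are ordered by index. The policy is \emph{global} if the orders do not depend on $j$, and \emph{static} if they do not depend on $t$.
\end{definition}

A \emph{profile} $\sigma$ assigns every job to a machine. The \emph{decision times} of a machine are $0$ and the completion times of its jobs. At decision time $t$, machine $j$ starts the first of its remaining jobs according to $\pi_j^t$, if any remain. We write $S_i$, $C_i$ and $p_i^\sigma$ for the starting time, completion time and length of job $i$ in $\sigma$. A job with $S_i=0$ is a \emph{first job}.

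Every job wishes to minimize its completion time. As in~\cite{BT}, between equal completion times it prefers the longer processing time. Hence a deviation is beneficial exactly when it gives the job an earlier start. A profile with no beneficial deviation is a \emph{pure Nash equilibrium} (NE).

\begin{definition}
For a game $G$, let $OPT(G)$ be the minimum makespan of a profile. The \emph{price of anarchy} of a policy on $m$ machines is the supremum of $C_{\max}(\sigma)/OPT(G)$ over all games $G$ played with that policy and all NE profiles $\sigma$ of $G$.
\end{definition}

Let $OPT^*(G)\le OPT(G)$ be the minimum makespan when the order on each machine may also be chosen freely. Our main upper bound holds even against $OPT^*(G)$. All our lower bounds hold against $OPT(G)$.

\subsection{Related Work}
Coordination mechanisms were introduced in~\cite{CKN}. For fixed lengths, the equilibria of the standard ordering policies are list schedules~\cite{ILMS}, so Graham's bounds apply~\cite{Gra66,Gra69}. The limits of ordering policies on unrelated machines are studied in~\cite{AFJMS}, and machine-dependent priority lists in~\cite{RST}.

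In centralized scheduling, ordering by $b_i/a_i$ is a classical single-machine rule for linear processing times~\cite{BY,HLW}. Piecewise linear decreasing processing times are treated in~\cite{CDKBJ,JC}, which give hardness results and approximation schemes. Coordination mechanisms for proportionally increasing processing times are analyzed in~\cite{CLTY}.

The closest work is~\cite{BT}. It shows that an arbitrary global list has PoA $3-\frac2m$ in our setting, and it proposes two static global policies. SDR orders the jobs by non-decreasing $a_i$, and is stated to have PoA $2$. LBDR orders them by non-increasing $R_i$. Its bound of $\max\{\frac e{e-1},2-\frac1m\}$ is given under the assumption that the job determining the makespan is not settled when it starts, and is conjectured to hold in general. The appendix of~\cite{BT} also suggests selecting jobs dynamically, by their current rate of shrinkage, to handle the threshold. That variant of SDR aims at the bound $2$, and it uses completion times on other machines.

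We take from~\cite{BT} the ratio order, the idea of dynamic selection, and the observation that a job completing after the optimal makespan is no longer than it is in the optimum. Our examples also use their device of stacking shrinking jobs on one machine.

\subsection{Our Contributions}
Section~\ref{sec:exist} shows that under every priority policy a NE exists, can be found greedily, and is reached by best-response dynamics.

Section~\ref{sec:static} treats static policies. We prove that LBDR has PoA exactly $2-\frac1m$ for all $m\ge2$, with no assumption on reaching the threshold. This is optimal among static global policies, and machine-dependent static policies cannot go below $2-\frac2{m+1}$. We also show that SDR has PoA $3-\frac2m$, even if no job reaches the threshold. Thus~\cite[Theorem 5.1]{BT} does not hold for $m\ge3$.

Section~\ref{sec:olf} contains the main result: a global time-dependent policy, OLF, has PoA at most $7/4$. It is therefore better than every static global policy for $m\ge5$, and better than every static policy for $m\ge8$. We do not claim that $7/4$ is tight.

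Some of the proofs are deferred to the appendix.

\section{Equilibrium Existence and Computation}\label{sec:exist}
The following extends the arguments for static lists in~\cite{RST,BT}.

\begin{theorem}\label{thm:exist}
Under any priority policy, a profile is a NE if and only if it has the following property.
\begin{itemize}
\item[{\rm(G)}] For every job $k$, machine $j$ and decision time $t<S_k$ of $j$, machine $j$ starts at time $t$ a job that precedes $k$ in $\pi_j^t$.
\end{itemize}
A NE exists, and every sequence of beneficial deviations is finite.
\end{theorem}
\begin{proof}
If $k$ moves to machine $j$, the sequence on $j$ is unchanged until $k$ is selected. This happens at the first decision time at which no remaining job of $j$ precedes $k$. The equivalence follows.

To construct a NE, repeatedly take a machine $j$ of minimum load $t$, and append to it the first unassigned job according to $\pi_j^t$. The resulting schedule obeys the policy and satisfies (G).

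Suppose that beneficial deviations form a cycle, and let $D$ be the set of jobs that move. Let $t$ be the earliest starting time of a job of $D$ in the cycle, attained on machine $j$. Before time $t$ this machine starts only jobs outside $D$. Hence it starts the same jobs before $t$ in all profiles of the cycle, and $t$ is always one of its decision times. Among the jobs of $D$ that ever start on $j$ at time $t$, let $i$ be first in $\pi_j^t$. Then $i$ starts at $t$ whenever it is on $j$. Leaving $j$ is therefore not beneficial for $i$, a contradiction.
\end{proof}

\section{Equilibrium Inefficiency of Static Policies}\label{sec:static}

\subsection{Wasted Processing Time}
In all upper bounds we compare a NE $\sigma$ with a schedule $\sigma^*$ that has no idle time. We scale time so that $\sigma^*$ has makespan $1$, which gives $b_i\le1$ for all $i$. We write $S_i^*$ and $p_i^*$ for starting times and lengths in $\sigma^*$, and $\lambda$ for a job that completes last in $\sigma$. Let $x^+=\max\{x,0\}$, and define
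\[
q_i=\min\{p_i(u): u\ge0,\ c_i(u)\le1\},\qquad w_i=(p_i^\sigma-q_i)^+ .
\]
We call $w_i$ the \emph{waste} of job $i$. The job is \emph{early} if $C_i\le1$.

\begin{lemma}\label{lem:waste}
\begin{enumerate}
\item[(i)] $\tau\le q_i\le p_i^*$ and $(1-a_i)q_i\ge b_i-a_i$.
\item[(ii)] If $w_i>0$, then job $i$ is early and starts unsettled. Every early job satisfies $w_i=p_i^\sigma-q_i\le a_i(1-q_i-S_i)$.
\item[(iii)] Let $R>1$ and $x\in[0,1]$. Consider a set of jobs on one machine that start at or after time $1-x$, each having ratio at least $R$ or zero waste. Their total waste is at most $x^2/(2(R-1)+x)$.
\item[(iv)] The jobs that start before $S_\lambda$ have total waste at least $m(S_\lambda-1)+q_\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
The minimum defining $q_i$ is attained at the largest $u$ with $c_i(u)\le1$, and this $u$ equals $1-q_i$. Thus $q_i=p_i(1-q_i)$, which gives (i). A job is early exactly when $S_i\le1-q_i$. Since $p_i$ is non-increasing and $a_i$-Lipschitz, (ii) follows.

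For (iii), let $w_i>0$. Then $(1-a_i)p_i^\sigma=b_i-a_iC_i$, and $a_i<1$ because $R_i>1$. By (i),
\[
\frac{q_i}{p_i^\sigma}\ge\frac{R_i-1}{R_i-C_i}\ge\frac{R-1}{R-C_i},
\qquad\text{so}\qquad
w_i\le p_i^\sigma\,\frac{1-C_i}{R-C_i}\le\int_{S_i}^{C_i}\frac{1-v}{R-v}\,dv .
\]
The integrand is concave, so its integral over $[1-x,1]$ is at most $x$ times its value at $1-x/2$.

For (iv), all machines are busy until $S_\lambda$ by (G). The jobs that start before $S_\lambda$ thus have total length at least $mS_\lambda$. Their values $q_i$ sum to at most $m-q_\lambda$.
\end{proof}

The next lemma sharpens the bound of $2m-1$ on the total processing time given in~\cite{BT}. Its proof is in the appendix.

\begin{lemma}\label{lem:total}
If $\sigma$ and $\sigma^*$ obey the same static global list, then $\sum_ip_i^\sigma\le m+(m-1)(1-\tau)$.
\end{lemma}

All machines are busy until $S_\lambda$, so $\sum_ip_i^\sigma\ge mC_\lambda-(m-1)p_\lambda^\sigma$. In the setting of Lemma~\ref{lem:total} we obtain
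\begin{equation}\label{eq:global}
C_\lambda\le2-\frac1m+\Bigl(1-\frac1m\Bigr)(p_\lambda^\sigma-\tau).
\end{equation}

\subsection{Arbitrary Static Policies}

\begin{theorem}\label{thm:static}
Every static policy has PoA at least $2-\frac2{m+1}$. Every static global policy has PoA at least $2-\frac1m$.
\end{theorem}
\begin{proof}
Let $R=1/\epsilon$ be a large multiple of $m$. Choose an integer $K$ with $(1-\epsilon)^K\le\epsilon$, and let $\tau=\epsilon(1-\epsilon)^{mK}$. Consider the types $B=(1,\epsilon)$ and $F=(\epsilon,0)$, and let $r$ be the number of machines that rank $F$ before $B$. In each case we use the greedy NE of Theorem~\ref{thm:exist}.

If $r=0$, take $mK$ jobs of type $B$, and jobs of type $F$ with total length $(m-1)R$. A machine that begins with $k\le mK$ jobs of type $B$ completes them at time $R(1-(1-\epsilon)^k)$. Placing all of them on one machine shows that $OPT\le R$. In the NE every machine begins with $K$ of them, so the makespan is at least $R-1+(m-1)R/m$. The ratio is at least $2-\frac1m-\epsilon$.

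If $r=m$, take one job of type $B$, and jobs of type $F$ with total length $m-1$. Then $OPT=1$. In the NE the long job starts at $1-\frac1m$, so the ratio is again at least $2-\frac1m-\epsilon$.

If $0<r<m$, which is impossible for a global policy, take $m-r+1$ jobs of type $B$, and jobs of type $F$ with total length $r$. Separating the long jobs and balancing with the short ones gives $OPT\le1+\frac1m$. In the NE one long job starts at time $1$. The ratio is at least $(2-\epsilon)m/(m+1)$.

Letting $\epsilon\to0$ proves both bounds.
\end{proof}

\subsection{LBDR and SDR Scheduling Policies}

\begin{theorem}\label{thm:lbdr}
For every $m\ge2$, the PoA of LBDR is exactly $2-\frac1m$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:static}. For the upper bound, let $\sigma^*$ be an optimal profile. If $\lambda$ starts settled, we are done by~\eqref{eq:global}.

Otherwise, write $(b,a)$ for its type. Then $C_\lambda=b+(1-a)S_\lambda\le R_\lambda$, so we may assume $b\ge3a/2$. By (G), every job that starts before $S_\lambda$ has ratio at least $R_\lambda$. By Lemma~\ref{lem:waste}(iii), these jobs waste at most $W=a/(2b-a)$ on each machine. Parts (iv) and (i) give $S_\lambda\le1+W-q_\lambda/m$ and
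\[
C_\lambda\le1+(1-a)W+\Bigl(1-\frac1m\Bigr)(b-a).
\]
The function $(1-b+a)(2b-a)$ is concave in $b$, and equals $a(2-a)\ge2a(1-a)$ at both $b=3a/2$ and $b=1$. Hence $(1-a)W\le\frac12(1-b+a)\le(1-\frac1m)(1-b+a)$, and $C_\lambda\le2-\frac1m$.
\end{proof}

\begin{theorem}\label{thm:sdr}
For every $m\ge2$, the PoA of SDR is exactly $3-\frac2m$. The lower bound holds for games in which no job reaches the threshold in any profile.
\end{theorem}
\begin{proof}
The upper bound, which is~\cite[Theorem 4.6]{BT}, follows from~\eqref{eq:global} and $p_\lambda^\sigma\le1$.

Let $\epsilon,K,\tau$ be as in the proof of Theorem~\ref{thm:static}. Take $mK$ jobs of type $(\epsilon,\epsilon)$, then $m(m-2)$ jobs of type $(\frac1m,2\epsilon)$, and one job of type $(1,3\epsilon)$. This is their SDR order. In every profile, the jobs of the first type complete before time $1$ and have length more than $\tau$. The other jobs start before time $m$, so for small $\epsilon$ they too stay above the threshold.

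Using one machine for the first type, $m-2$ machines for the second and one for the third gives makespan $1$. In the greedy NE, every machine receives $K$ jobs of the first type, which end no earlier than $1-\epsilon$, and then $m-2$ jobs of the second type. The last job follows. As $\epsilon\to0$, the makespan tends to $1+\frac{m-2}m+1$.
\end{proof}

For $m\ge3$ the last job in this example starts after the optimal makespan. The analysis of SDR in~\cite{BT} relies on the claim that this cannot happen.

\section{An Efficient Coordination Mechanism}\label{sec:olf}

\subsection{OLF Scheduling Policy}
Let $\kappa=4/7$. A job is \emph{steep} if $a_i\ge\kappa$, and \emph{mild} otherwise. The \emph{index} of a mild job is
\[
I_i=b_i\bigl(1-\tfrac32a_i\bigr).
\]
The \emph{One Long job First} (OLF) policy uses the following orders on every machine, with ties broken by any fixed rule.
\begin{description}
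\item[At time $0$:] first the mild jobs, by non-increasing $I_i$; then the steep jobs, by non-decreasing $b_i$.
\item[At time $t>0$:] first the jobs that are settled at $t$; then the other mild jobs, by non-increasing $R_i$; then the other steep jobs, by non-decreasing $p_i(t)$.
\end{description}
A machine needs only its own jobs and a clock. It does not need to know $m$, and it never preempts or idles while it has a job. The rules are invariant under scaling of time.

\begin{theorem}\label{thm:main}
Let $G$ be a game on $m\ge2$ identical machines, with rates $a_i\in[0,1]$ and a common threshold $\tau$, played with OLF. Every NE $\sigma$ of $G$ satisfies $C_{\max}(\sigma)\le\frac74\,OPT^*(G)$. In particular, the PoA of OLF is at most $\frac74$.
\end{theorem}

\noindent\textbf{Proof Overview:}
Suppose that the last job starts unsettled. If it is still long, then it has a large index and a large ratio. The jobs preferred to it then waste little, which compensates for its length. If the last job starts settled, a machine may waste almost all of $[0,1]$. But this happens only if the waiting jobs were shrinking quickly until some time $T$. The optimal schedule then cannot use $[0,T]$ efficiently for them either, and we measure its loss by weighting the jobs.

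\medskip
Let $\sigma^*$ attain $OPT^*(G)=1$. Call a job \emph{low} if $R_i\le\frac74$. Every steep job is low, since $b_i\le1$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:key}
Let $k$ be a job that is not low, is not a first job, and starts unsettled. Let
\[
\ell_k=\frac{b_k-\frac74a_k}{1-a_k}.
\]
On every machine, the jobs that start before $S_k$ have total waste at most $\frac34-\ell_k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that $C_\lambda>\frac74$. Then $\lambda$ is not a first job. By Lemma~\ref{lem:waste}(iv), there is a machine $j_0$ on which the jobs that start before $S_\lambda$ waste more than $S_\lambda-1$.

\medskip\noindent\textbf{Case 1: $\lambda$ starts unsettled.}
We have $R_\lambda\ge C_\lambda=b_\lambda+(1-a_\lambda)S_\lambda>\frac74$. So $\lambda$ is not low, and $S_\lambda>\frac74-\ell_\lambda$. This contradicts Lemma~\ref{lem:key} on machine $j_0$.

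\medskip\noindent\textbf{Case 2: $\lambda$ starts settled.}
Now $S_\lambda>\frac74-\tau$, and so
\begin{equation}\label{eq:bad}
\text{the total waste on machine $j_0$ exceeds }\tfrac34-\tau .
\end{equation}
There are more than $m$ jobs, so $\tau\le\frac12$ and $S_\lambda>1$. First jobs are early, so every machine starts at least two jobs before $S_\lambda$. Hence at least $m+1$ jobs are not first jobs. Some machine of $\sigma^*$ therefore has three jobs, which gives $\tau\le\frac13$.

A \emph{witness} is either a steep first job, or an early low job that starts unsettled at a positive time. For a witness $h$, let $t_h=S_h$ if $h$ is mild, and $t_h=C_h-\tau$ if $h$ is steep. In both cases $S_h\le t_h\le1-\tau$.

\begin{claim}\label{cl:T}
A witness exists, and $T=\max_ht_h$ satisfies $\tau\le T\le1-\tau$. Every job $k$ with $S_k>T$ is low, has no waste, and satisfies $b_k-a_kT\ge\tau$.
\end{claim}

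Define the \emph{weight} of job $i$ from its position in $\sigma^*$, and a constant $\Gamma$, by
\[
z_i=p_i^*\bigl(1-\kappa(T-S_i^*)^+\bigr)+
\begin{cases}\kappa\tau^2&\text{if }S_i^*=0,\\ 0&\text{otherwise,}\end{cases}
\qquad
\Gamma=\frac\kappa2\,T(T+\tau)-\kappa\tau^2 .
\]
All weights are positive.

\begin{claim}\label{cl:cap}
On every machine of $\sigma^*$, the total weight is at most $1-\Gamma$.
\end{claim}

\begin{claim}\label{cl:demand}
On every machine of $\sigma$, the total weight is more than $1-\Gamma$.
\end{claim}

The three claims are proved in the appendix. Summed over the machines, the last two contradict each other.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
For $m\ge3$, the PoA of OLF is at least $\frac53-\frac2{3m}$, and the PoA of every global priority policy is at least $\frac43-\frac1m$.
\end{theorem}
\begin{proof}
Let $\tau=2^{-m}$. For OLF, take $m$ jobs of type $(\frac12,0)$, $m(m-2)$ jobs of type $(\frac1{2m},0)$, and one job of type $(1,\frac13+\epsilon)$. Then $OPT=1$. The greedy NE starts the jobs in this order, and the last one completes at $1+(\frac23-\epsilon)(1-\frac1m)$.

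For a general policy, let $B=(1,\frac12)$ and $F=(\frac1m,0)$. Suppose first that $F$ precedes $B$ at every multiple of $\frac1m$ in $[0,\frac23)$. With one job of type $B$ and $m(m-1)$ of type $F$ we have $OPT=1$. In the greedy NE the long job starts no earlier than $\frac23$, and completes no earlier than $\frac43$.

Otherwise, take $m$ jobs of type $B$ and $2m(m-1)$ of type $F$. Placing all long jobs on one machine gives $OPT\le2$. In the greedy NE every machine starts a long job at the same time $s<\frac23$, when its length exceeds $\frac23$. The makespan is thus at least $\frac23+2-\frac2m$.
\end{proof}

\section{Conclusions and Directions for Future Work}
For delay-averse shrinking jobs with a common threshold on identical machines, the best static global policy has PoA exactly $2-\frac1m$. Giving different static lists to different machines gains less than $\frac1m$. Letting the list depend on time reduces the PoA to at most $7/4$ for every $m$.

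As $m$ grows, the best PoA of a global priority policy lies between $4/3$ and $7/4$, and we leave its value open. Our analysis of a settled last job uses the fact that no job is shorter than it. Whether a constant below $2$ is possible with job-dependent thresholds is also open.

\appendix
\section{Missing Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:total}}]
Add the jobs to both profiles in list order. For a non-empty prefix, let $L_j$ be the loads in $\sigma$. Let $P$ and $M$ be the total and the maximum load in $\sigma^*$, and let $x=M-\tau$. We show by induction that
\[
\Phi:=\sum_j(L_j-x)^+\ \le\ \Psi:=P-x .
\]
For the whole list this gives $\sum_jL_j\le P+(m-1)x\le m+(m-1)(1-\tau)$.

After one job $\Phi=\Psi=\tau$, and always $\Psi\ge\tau$. Let the next job $i$ start at $s$ in $\sigma$ and at $u$ in $\sigma^*$, and let $v=c_i(u)$.

Suppose that $v\le M$. Then $x$ is unchanged and $\Psi$ grows by $p_i(u)\ge\tau$. If $s\ge u$, then $\Phi$ grows by at most $p_i(s)\le p_i(u)$. If $s<u$, then $c_i(s)\le x+\tau$, and $\Phi$ grows by at most $\tau$.

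Suppose that $v>M$. Then $x$ grows by $v-M$, and $\Psi$ grows by $d=M-u\ge0$. If $s\ge u$, the new term for the machine of $i$ is $c_i(s)-v+\tau\le s-u+\tau$. This exceeds its old term by at most $d$, and the other terms do not grow. If $s<u$, the new term is at most $\tau$, and the other terms sum to at most $(\Phi-(v-M))^+$. Since $v-M\ge\tau-d$, the new value of $\Phi$ is at most $\max\{\tau,\Phi+d\}\le\Psi+d$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:key}}]
Write $\ell=\ell_k\in(0,1]$. Job $k$ is mild, and it is unsettled throughout $[0,S_k]$. By (G), every first job is mild with index at least $I_k$. Every other job that starts before $S_k$ either starts settled or has ratio at least $R_k$.

\emph{Bounds on $I_k$ and $R_k$.}
Two of the $m$ first jobs and $k$ share a machine in $\sigma^*$, say $i$ before $i'$. We have $b_i\ge I_k$ and $b_{i'}\ge(1+\frac32a_{i'})I_k$. Hence
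\[
1\ge c_{i'}(b_i)\ge b_{i'}+(1-a_{i'})b_i\ge2I_k .
\]
Next, $b_k=\ell+a_k(\frac74-\ell)\le1$, so $a_k\le\bar a:=(1-\ell)/(\frac74-\ell)$. For fixed $\ell$, the index $(\ell+a_k(\frac74-\ell))(1-\frac32a_k)$ is concave in $a_k$. Its values at $0$ and $\bar a$ give
\[
I_k\ge\min\{\ell,J\},\qquad\text{where } J=\frac{1+2\ell}{7-4\ell}=\ell+\frac{(1-\ell)(1-4\ell)}{7-4\ell}.
\]
Thus $I_k\ge\ell$ if $\ell\le\frac14$, and $I_k\ge J$ if $\ell\ge\frac14$. Since $I_k\le\frac12$, we get $\ell\le\frac58$. For fixed $\ell$ the ratio decreases with $a_k$, so $R_k\ge1/\bar a=1+\frac3{4(1-\ell)}$.

\emph{The waste on one machine.}
Let $h$ be the first job of the machine, and write $f=b_h$, $q=q_h$ and $x=1-f$. By Lemma~\ref{lem:waste}(ii), $w_h=f-q=\alpha(1-q)$ for some $\alpha\in[0,a_h]\subseteq[0,\frac47]$. Then
\begin{equation}\label{eq:first}
x=(1-\alpha)(1-q),\qquad f\bigl(1-\tfrac32\alpha\bigr)\ge I_k .
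\end{equation}
By Lemma~\ref{lem:waste}(iii), the waste $W$ that we must bound satisfies
\begin{equation}\label{eq:W}
W\le f-q+\frac{2(1-\ell)x^2}{3+2(1-\ell)x}=1-q-E(x,\ell),
\qquad E(x,\ell)=\frac{3x}{3+2(1-\ell)x}.
\end{equation}

\emph{The range $\frac14\le\ell\le\frac58$.}
By~\eqref{eq:first}, $f\ge J$ and $\alpha\le\frac23(1-J/f)$. Therefore
\[
f-q=\frac{\alpha x}{1-\alpha}\le\frac{2x(f-J)}{f+2J}\le\frac{2x(f-J)}{3J}.
\]
Let $A=1/J-1=6(1-\ell)/(1+2\ell)$. Replacing the first denominator in~\eqref{eq:W} by $3$ gives
\[
W\le\tfrac23\bigl(Ax-(A+\ell)x^2\bigr)\le\frac{A^2}{6(A+\ell)}=\frac{6(1-\ell)^2}{6+7\ell-8\ell^2+4\ell^3}.
\]
The last denominator is increasing in $\ell$, and equals $\frac{117}{16}>7$ at $\ell=\frac14$. So $W\le\frac67(1-\ell)^2$. This convex function is at most $\frac34-\ell$ at $\ell=\frac14$ and at $\ell=\frac58$, and hence between them.

\emph{The range $\ell\le\frac14$.}
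Let $\xi=1-\alpha\in[\frac37,1]$. On $[0,1]^2$ the function $E$ is at most $1$, is non-decreasing in both arguments, and satisfies $\partial E/\partial\ell\le\frac23$. It is concave in $x$ with $E(0,\ell)=0$, so $E(x,\ell)\ge(1-q)E(\xi,\ell)$. By~\eqref{eq:W}, it suffices to show that
\[
Q:=q+(1-q)E(\xi,\ell)-\ell\ \ge\ \tfrac14 .
\]
If $\xi\ge\frac23$, then $Q\ge E(\xi,\ell)-\ell\ge E(\frac23,\frac14)-\frac14=\frac14$.

Now let $\xi\le\frac23$, so that $\alpha\in[\frac13,\frac47]$. Here $E(\xi,\ell)\le\frac12$, and so $Q\ge E(\xi,\ell)-\ell+\frac q2$. Put $\ell_0=\alpha(1-\frac32\alpha)=\frac12(1-\xi)(3\xi-1)$. By~\eqref{eq:first},
\[
\ell\le I_k\le(\alpha+q\xi)\bigl(1-\tfrac32\alpha\bigr)\le\ell_0+\tfrac q3 .
\]
It follows that $Q\ge E(\xi,\ell_0)-\ell_0$. Indeed, for $\ell\le\ell_0$ we use that $E(\xi,\ell)-\ell$ decreases in $\ell$. For $\ell>\ell_0$ we use $E(\xi,\ell)\ge E(\xi,\ell_0)$ and $\ell-\frac q2\le\ell_0$. Finally, $\ell_0\ge\frac4{49}>\frac1{16}$, so $E(\xi,\ell_0)\ge8\xi/(8+5\xi)$. Since $\xi\ge\frac37$,
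\[
Q-\frac14\ge\frac{30\xi^3+8\xi^2-27\xi+8}{4(8+5\xi)}
=\frac{(2\xi-1)^2(15\xi+19)+(7\xi-3)}{8(8+5\xi)}\ge0 . \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Claim~\ref{cl:T}}]
By Lemma~\ref{lem:waste}(ii) and $\tau\le\frac13$, a mild first job has waste at most
\begin{equation}\label{eq:mild}
\kappa(1-\tau)\le\tfrac34-\tau .
\end{equation}

Suppose that there is no witness. Then the first job $h$ of machine $j_0$ is mild, and its other jobs with positive waste have ratio above $\frac74$. Let $x=1-b_h$. Lemma~\ref{lem:waste}(ii) gives $x\ge\frac37(1-q_h)$. By Lemma~\ref{lem:waste}(iii), the waste on $j_0$ is at most
\[
1-q_h-\frac{3x}{3+2x}\le\tfrac23(1-q_h)\le\tfrac23(1-\tau).
\]
For $\tau\le\frac14$ this contradicts~\eqref{eq:bad}. Let $\tau>\frac14$. By~\eqref{eq:bad} and~\eqref{eq:mild}, machine $j_0$ has at least two early jobs. Its waste is then at most $1-2\tau<\frac34-\tau$, again a contradiction. So a witness exists.

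Let $h$ now be a witness with $t_h=T$, and let $S_k>T$. By (G), $h$ precedes $k$ at time $S_h$. If $h$ is mild, then $S_h=T>0$. In this case $k$ is unsettled at $T$, and it is steep or has $R_k\le R_h$. If $h$ is steep, then $k$ is steep and $b_k-a_kS_h\ge p_h(S_h)$. Since $a_k\le1$, this gives $b_k-a_kT\ge p_h(S_h)-(T-S_h)=\tau$. In both cases $k$ is low and $b_k-a_kT\ge\tau$. If $w_k>0$, then $k$ would be a witness with $t_k\ge S_k>T$. Hence $w_k=0$.

Finally, suppose that $T<\tau$. All jobs other than first jobs then start after $T$, and have no waste. A steep first job is a witness, so its waste is at most $T<\tau\le\frac34-\tau$. Together with~\eqref{eq:mild}, this contradicts~\eqref{eq:bad}.
\end{proof}

\begin{proof}[\textbf{Proof of Claim~\ref{cl:cap}}]
The jobs of the machine occupy consecutive intervals $[u,u+d)$ with $d\ge\tau$, beginning at $0$. If they end before $T$, add one more interval that ends at $1$. Its length is at least $1-T\ge\tau$. The total weight is at most $1+\kappa\tau^2-\kappa\sum d\,(T-u)^+$, where the sum is over the intervals.

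Let $\phi(x)=\frac12x(x+\tau)$. For $x\ge0$ and $d\ge\tau$ we have
\[
\phi(x)-\phi\bigl((x-d)^+\bigr)\le xd .
\]
Indeed, the left side equals $xd-\frac12d(d-\tau)$ if $d\le x$, and $\frac12x(x+\tau)$ if $d>x$. We apply this with $x=(T-u)^+$. The left sides telescope, so $\sum d\,(T-u)^+\ge\phi(T)$, as required.
\end{proof}

\begin{proof}[\textbf{Proof of Claim~\ref{cl:demand}}]
We first give two lower bounds on weights. Every job has $S_i^*=0$ or $S_i^*\ge\tau$. Since $T\ge\tau$ and $p_i^*\ge\tau$, in both cases
\begin{equation}\label{eq:z}
z_i\ge(1-\kappa T)p_i^*+\kappa\tau^2\ge\tau-\Gamma+\tfrac27T(T-\tau).
\end{equation}
Next, every job $k$ with $S_k>T$ has $z_k\ge p_k^\sigma$. To see this we use Claim~\ref{cl:T}. If $S_k^*\ge T$, then $z_k\ge q_k\ge p_k^\sigma$. If $u=S_k^*<T$, then, as $a_k\ge\kappa b_k$,
\begin{align*}
z_k&\ge(b_k-a_ku)\bigl(1-\kappa(T-u)\bigr)\\
&=b_k-a_kT+(T-u)\bigl(a_k-\kappa(b_k-a_ku)\bigr)\ \ge\ b_k-a_kT=p_k(T)\ge p_k^\sigma .
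\end{align*}

Fix a machine of $\sigma$. Let $\beta$ be its last job with $S_\beta\le T$, and let $Z$ be the total weight of its jobs up to and including $\beta$. The machine is busy until $S_\lambda>\frac74-\tau$. Its jobs after $\beta$ therefore have total weight more than $\frac74-\tau-C_\beta$. It remains to prove
\begin{equation}\label{eq:goal}
C_\beta+\tau-Z\le\tfrac34+\Gamma .
\end{equation}
Write $(b,a)$ for the type of $\beta$, and let $H=\frac34+\frac27T(T-\tau)$.

\medskip\noindent\textbf{Case A: $\beta$ is a mild first job.}
Here $C_\beta=b$ and $b-p_\beta^*\le\kappa S_\beta^*\le\kappa(1-p_\beta^*)$. By the first inequality in~\eqref{eq:z},
\[
C_\beta+\tau-z_\beta\le\kappa-\kappa(1-T)p_\beta^*-\kappa\tau^2+\tau
\le\tfrac47+\tfrac37\tau+\kappa T\tau-\kappa\tau^2\le\tfrac57+\Gamma .
\]

\noindent\textbf{Case B: $\beta$ is a steep first job.}
By~\eqref{eq:z} it suffices to show $b\le H$, so assume $b>\frac34$. By (G), every job that is not a first job has basic length at least $b$. There are at least $m+1$ such jobs, so two share a machine in $\sigma^*$. Hence $\tau\le1-b$. Since $\beta$ is a witness, $T\ge b-\tau\ge2b-1$ and $T-\tau\ge3b-2>0$. Thus
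\[
28(H-b)\ge21+8(2b-1)(3b-2)-28b=48\bigl(b-\tfrac78\bigr)^2+\tfrac14>0 .
\]

\noindent\textbf{Case C: $\beta$ is not a first job.}
Applying~\eqref{eq:z} to the first job of the machine reduces~\eqref{eq:goal} to $C_\beta-z_\beta\le H$. Let $u=S_\beta^*$.

\smallskip\emph{Suppose that $u\ge T$.} Then $z_\beta\ge q_\beta$, and we claim that
\[
C_\beta-q_\beta\le T+\kappa(1-T-\tau).
\]
This is clear if $w_\beta=0$. If $w_\beta>0$ and $\beta$ is mild, Lemma~\ref{lem:waste}(ii) gives $C_\beta-q_\beta\le S_\beta+\kappa(1-S_\beta-\tau)$, which increases with $S_\beta$. If $w_\beta>0$ and $\beta$ is steep, it is a witness, and $C_\beta-q_\beta\le C_\beta-\tau\le T$. The claimed bound suffices, because
\[
28\bigl(H-T-\kappa(1-T-\tau)\bigr)=8\bigl(T-\tfrac34\bigr)^2+\tfrac12+8\tau(2-T)>0 .
\]

\emph{Suppose that $u<T$.} We first show that if $\beta$ starts unsettled, then
\begin{equation}\label{eq:end}
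C_\beta=b+(1-a)S_\beta\le1+\tfrac34a .
\end{equation}
If $\beta$ is low, this follows from $b\le\frac74a$ and $S_\beta\le1$. Otherwise we apply Lemma~\ref{lem:key} to $\beta$ on machine $j_0$. The jobs that start there before $S_\beta$ waste at most $\frac34-\ell_\beta$. Its other early jobs lie in $[S_\beta,1]$, and each has $q_i\ge\tau$. They waste at most $1-S_\beta-\tau$, which is non-negative since $S_\beta\le T$. Now~\eqref{eq:bad} gives $S_\beta<1-\ell_\beta$, and this implies~\eqref{eq:end}.

Let $d=T-u$. Put $a'=a$ if $\beta$ starts unsettled, and $a'=0$ otherwise. Then
\[
p_\beta^*\ge C_\beta-T+a'd\qquad\text{and}\qquad C_\beta\le1+\tfrac34a' .
\]
For an unsettled start, these follow from $p_\beta^*\ge b-au$, from $C_\beta\le b+(1-a)T$, and from~\eqref{eq:end}. For a settled start, they follow from $C_\beta\le T+\tau\le1$. Since $\kappa(\frac34+d)\le1$,
\begin{align*}
C_\beta-(1-\kappa d)p_\beta^*
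&\le T+\kappa d(C_\beta-T)-(1-\kappa d)a'd\\
&\le T+\kappa d(1-T)+a'd\bigl(\kappa(\tfrac34+d)-1\bigr)\ \le\ T+\kappa d(1-T).
\end{align*}
If $u=0$, the weight of $\beta$ has the additional term $\kappa\tau^2$. If $u\ge\tau$, then $d(1-T)\le T(1-T)-\tau^2$. In both cases
\[
C_\beta-z_\beta\le T+\kappa T(1-T)-\kappa\tau^2 .
\]
This is at most $H$, because
\begin{align*}
28\bigl(H-T-\kappa T(1-T)+\kappa\tau^2\bigr)&=24T^2-44T+21-8T\tau+16\tau^2\\
&=\bigl(4\tau-T+\tfrac12\bigr)^2+4(1-T-\tau)+\bigl(23T^2-39T+\tfrac{67}4\bigr),
\end{align*}
and the last quadratic has discriminant $-20$.
\end{proof}

\end{document}
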